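# An Approximation Scheme for Multi-stage Stochastic Power Cover with Attenuation Factor at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-stage stochastic power cover (MSPC) problem. Users in the plane request coverage over time according to a random process, and they are covered by disks centered at given sensors. A disk of radius $r$ costs $c\cdot r^\alpha$, where the price $c$ depends on the stage and the scenario. The objective is to minimize the expected total cost. For every fixed $\alpha\ge2$, we give a randomized polynomial-time approximation scheme on explicit scenario trees, with arbitrary prices and any number of stages. For fixed $\alpha>2$, we also give a scheme for exponentially many scenarios described by a simulator, provided that prices are nondecreasing and known one stage ahead. Its expected running time is polynomial in the number of stages and the total inflation. The main tool for the critical case $\alpha=2$ is a rounding of the Sherali–Adams hierarchy that never uses information about the future.

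**Keywords:** Power cover · Multi-stage stochastic optimization · Approximation scheme · Correlation rounding

## 1 Introduction

In the minimum power cover (MPC) problem, a set $U$ of $n$ users in the plane must be covered by disks centered at a set $S$ of $m$ sensors. A sensor $s$ with radius $r(s)$ consumes power
$$p(s)=c\cdot r(s)^\alpha,$$
and the total power is to be minimized. The attenuation factor $\alpha$ equals $2$ in free space and is typically larger when there are obstacles. The problem is NP-hard for $\alpha>1$ [1]. Charikar and Panigrahy [2] gave a constant approximation, and Bilò et al. [3] gave a polynomial-time approximation scheme (PTAS). Prize-collecting [4] and partial [5] variants have also been studied.

Stochastic optimization models the case in which resources are bought before the demand is known. Ravi and Sinha [6] and Shmoys and Swamy [7] studied two-stage covering problems. Gupta et al. [8] and Swamy and Shmoys [9] considered $T$ stages, with covering ratios that grow with $T$. Byrka and Srinivasan [10] obtained the ratio $(1+o(1))\ln n$ for set cover, independently of $T$. When the distribution is given by a simulator, the running times in [9,10] are polynomial only for fixed $T$.

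Cao [11] introduced the two-stage stochastic power cover problem and presented a primal-dual algorithm with ratio $O(\alpha)$. That paper asks for algorithms that handle multiple stages and exponentially many scenarios. General tools give a partial answer: the LP rounding for weighted disks of Chan et al. [12], combined with [7,9], yields the ratio $O(T)$. We know of no earlier approximation scheme for three or more stages. The quadtree method for MPC does not extend directly, because its state would have to record the large disks bought in every scenario.

We show that for $\alpha\ge2$ the ratio $1+\varepsilon$ is achievable for any number of stages.

- For fixed $\alpha\ge2$, there is a randomized PTAS on explicit scenario trees of any depth, with arbitrary positive prices (Theorem 1).
- For fixed $\alpha>2$, a simulator suffices if prices are nondecreasing, known one stage ahead, and grow by a total factor of at most $\lambda$. For fixed $\varepsilon$, the expected running time is polynomial in $n$, $m$, $T$ and $\lambda$ (Theorem 2).

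Demands may be arbitrarily correlated in both results. We do not settle the range $1\le\alpha<2$.

Our geometric reduction uses shifting [3,13,14]. Our rounding builds on correlation rounding [15,16], which conditions on a few variables to make the others nearly independent. A multi-stage policy cannot condition on future decisions. We therefore bound a directed information [17] in place of mutual information, and turn that bound into a coupling that runs forward in time; compare the causal couplings of [18].

Section 2 defines the problem and derives a linear relaxation. Section 3 rounds the relaxation, and Sect. 4 treats the simulator model. Section 5 concludes.

## 2 Multi-stage Stochastic Power Cover Problem

An instance consists of $U$, $S$ and a rooted *scenario tree* $\mathcal T$ with $T$ levels. A node $h$ has a probability $p_h>0$ of being reached, a price $c_h>0$ and a demand set $U_h\subseteq U$. Write $g\preceq h$ if $g$ is $h$ or an ancestor of $h$. A set of nodes *precedes* $h$ if it contains some $g\preceq h$. Put $\omega(h)=p_hc_h$, and extend $\omega$ additively to sets.

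A *policy* buys a set $\mathcal F_h$ of sensor-centered disks at every node $h$. It is feasible if every $u\in U_h$ lies in a disk bought at some $g\preceq h$. Its cost is
$$\sum_{h\in\mathcal T}\omega(h)\sum_{D\in\mathcal F_h}r(D)^\alpha,$$
and $OPT$ is the least cost of a feasible policy. With two stages and no demand at the root, this is the integer program of [11] in which every user may be served in the first stage. As in that program, an enlarged disk is paid for as a new disk.

Fix $\alpha\ge2$ and $\varepsilon\in(0,1/4]$. A *constant* may depend on $\alpha$ and $\varepsilon$. In Sects. 2 and 3, $O(\cdot)$ hides dependence on $\alpha$ only. We count operations on real numbers at unit cost. Let $\rho(x)$ be the distance from a point $x$ to $S$. Users with $\rho(u)=0$ are covered for free, so we remove them.

### 2.1 Reduction to Blocks

A *$(K,H)$-block system* is a rooted forest of *blocks*, with at most $H$ blocks on any root-to-leaf path. Every user is *owned* by exactly one block, and every block owns a user. Let $U(b)$ be the set of users owned by $b$ and its descendants.

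Each block $b$ has a weight $w_b>0$ and a set $I_b$ of at most $K$ *items*. An item $e\in I_b$ is a set of sensor-centered disks $D$, with power $P(e)=\sum_D r(D)^\alpha$. It *serves* the users of $U(b)$ that these disks cover. We require the following.

- **(B1)** The children of $b$ have total weight at most $w_b$.
- **(B2)** $w_b/K\le P(e)\le Kw_b$ for all $e\in I_b$.
- **(B3)** Some *full item* $f_b\in I_b$ serves all of $U(b)$.

By (B1), the subtree of $b$ has total weight at most $Hw_b$. Let $OPT'$ be the least cost of a policy that buys items and serves every demand in time.

We need a standard packing argument. For $0<\delta\le1$, call a square of side $\sigma$ *$\delta$-porous* if its closure contains a point $x$ with $\delta\sigma\le\rho(x)\le3\sigma$.

**Lemma 1.** *In any dyadic grid, the $\delta$-porous squares of side at most $r$ that meet a given disk of radius $r$ have total area at most $C(\delta)r^2$, where $C(\delta)$ depends only on $\delta$.*

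*Proof.* Give each such square the ball of radius $\delta\sigma/2$ around its point $x$. Since $\rho$ is 1-Lipschitz, its values on this ball lie in $[\delta\sigma/2,4\sigma]$. Thus a point lies in balls of $O(\log(2/\delta))$ different sizes, and in at most nine balls of each size. All the balls lie in a disk of radius $3r$. Comparing areas proves the lemma. ∎

**Lemma 2.** *There are constants $K,H$ and a randomized polynomial-time construction of a $(K,H)$-block system, using only $U$ and $S$, such that $\mathbb E[OPT']\le(1+O(\varepsilon))OPT$. If $\alpha>2$, then $H=1$.*

*Proof.* Let $B$ be a large integer constant. Translate the dyadic grid uniformly at random, modulo a power of two exceeding $2^B\operatorname{diam}(U\cup S)$. Independently, pick a uniform residue modulo $B$, and call the side $2^i$ *chosen* if $i$ has this residue. Let $\sigma(t)$ be the least chosen side that is at least $t$.

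A user $u$ is owned by the grid square of side $\sigma(\rho(u))$ containing it. The blocks are the squares that own a user. A block $b$ of side $\sigma$ gets weight $\sigma^\alpha$.

To define its items, put $\tau=\varepsilon2^{-B}\sigma$ and take a maximal $\tau$-separated set of the sensors within distance $\sigma$ of $b$. Every disk around one of these sensors whose radius is a positive multiple of $\tau$ and at most $3\sigma$ is an item. There are constantly many, and they satisfy (B2). One of them contains $b$, because $b$ has a user within distance $\sigma$ of a sensor. Call it $f_b$.

Fix a disk $D$ of an optimal policy, with radius $r$. It suffices to serve $D\cap U$ by items of expected total power $(1+O(\varepsilon))r^\alpha$. Put $\sigma=\sigma(r)$ and $\sigma'=2^{-B}\sigma$, so that $\sigma'<r\le\sigma$. Summing geometric series gives
$$\mathbb E[r/\sigma]\le \frac2B,\qquad \mathbb E[(\sigma'/r)^\kappa]\le\frac1{B(1-2^{-\kappa})}\quad(\kappa>0).\tag{1}$$
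Given $\sigma$, the expected number of squares of side $\sigma$ meeting $D$ is at most $(1+2r/\sigma)^2\le1+8r/\sigma$. For each of them that is a block, take one of its items that contains $D$ and has radius at most $(1+2\varepsilon)r$. Every user in $D$ has $\rho(u)\le r$, so its owner has side at most $\sigma$.

*Case $\alpha>2$.* Let the forest have no edges. In addition to the items above, take the full item of every block of side at most $\sigma'$ that meets $D$. There are $O(r^2/t^2)$ such blocks of side $t$, so their full items have total power $O(r^2\sigma'^{\,\alpha-2})$. By (1), the expected power of all the items taken is $(1+O(\varepsilon)+O(1/B))r^\alpha$.

*Case $\alpha=2$.* Order the blocks by inclusion. Weights are areas, so (B1) holds.

We first improve the full items. By Vitali's theorem, disjoint disks fill the unit square up to a null set. Covering that set and using compactness, we obtain a finite cover of the square by disks centered in it, with total area less than $1+\varepsilon$. Fix such a cover, with radii $r_j$, and fix $\delta\in(0,1)$ with $\pi\sum_j(r_j+\delta)^2\le1+\varepsilon$.

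For a block $b$, scale this cover to $b$. Move each center to its nearest sensor, and increase the radius by the distance moved. If the resulting set of disks is cheaper than $f_b$, add it as an item and make it the full item. It covers $b$, so its power is at least $w_b/\pi$. On a block, $\rho$ is at most three times the side. Hence $P(f_b)\le(1+\varepsilon)w_b/\pi$ if $b$ is not $\delta$-porous, and $P(f_b)\le9w_b$ always.

Now consider a square of side $\sigma$ that meets $D$ and is not a block. Take the full items of the maximal blocks inside it that meet $D$. These blocks are disjoint and lie in a disk of radius $r+2\sigma'$. Those that are not $\delta$-porous therefore cost at most $(1+\varepsilon)(r+2\sigma')^2$ in total.

Each side is chosen with probability $1/B$. By Lemma 1, the $\delta$-porous blocks used for $D$ thus cost at most $9C(\delta)r^2/B$ in expectation. All of $D\cap U$ is now served, with expected power at most
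$$(1+2\varepsilon)^2\,\mathbb E\big[(1+8r/\sigma)(r+2\sigma')^2\big]+9C(\delta)r^2/B.$$
By (1), this is $(1+O(\varepsilon))r^2$ for large $B$. This choice of $B$ fixes $K$.

It remains to bound the height. Pick a uniform residue modulo $H$, and detach from its parent every block whose depth has this residue. Replace each use of an item $e\in I_b$ by $e$ together with the full items of the new roots that were strictly below $b$. These serve all the users that $e$ served before.

Every block is $2^{-B}$-porous, so by Lemma 1 the blocks inside $b$ have total weight at most $C(2^{-B})w_b$. The expected extra power is therefore at most $K^2C(2^{-B})P(e)/H$. This is at most $\varepsilon P(e)$ for a large constant $H$. ∎

### 2.2 Deadlines and Epochs

Fix a block system. We show that each block needs to act only a constant number of times in each scenario. The tool is a multiplicative decomposition of an optimal stopping problem; see [19] for such decompositions and [20] for the connection with flows.

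Given $q:\mathcal T\to[0,\infty)$, let $\mathcal T_q$ be the set of nodes whose subtree contains a node with $q>0$. On $\mathcal T_q$, define
$$W^+(h)=q(h)+\sum_{g\in\mathcal T_q\text{ child of }h}W(g),\qquad W(h)=\min\{\omega(h),W^+(h)\}.$$
Put $\theta(\mathrm{root})=1$ and $\theta^+(h)=\theta(h)W^+(h)/W(h)$, and let $\theta(g)=\theta^+(h)$ for each child $g$ of $h$. Finally, for $z\ge1$, let
$$\mu(h)=\frac{W(h)}{\theta(h)},\qquad \nu(h)=\frac{q(h)}{\theta^+(h)},\qquad \Gamma(z)=\{h\in\mathcal T_q:\theta(h)\le z<\theta^+(h)\}.$$
Since $\mu(h)=W^+(h)/\theta^+(h)$, induction from the leaves gives
$$\mu(h)=\sum_{g\succeq h}\nu(g),\qquad \theta(h)\mu(h)\le\omega(h).\tag{2}$$
The function $\theta$ is nondecreasing along paths. Hence $\Gamma(z)$ is an antichain, and it precedes $g\in\mathcal T_q$ exactly when $\theta^+(g)>z$. On $\Gamma(z)$ we have $W<W^+$, so $W=\omega$ and
$$\omega(h)\le z\mu(h)\qquad(h\in\Gamma(z)).\tag{3}$$

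An *atom* is a maximal set of users that have the same owner and are served by the same items. Write $b(a)$ for the owner of an atom $a$. A block owns at most $2^{KH}$ atoms. Let $R_a$ be the antichain of nodes at which a user of $a$ is demanded for the first time. We ignore atoms with $R_a=\emptyset$.

**Lemma 3.** *In randomized polynomial time we can find antichains $R'_a$, each preceding all nodes of $R_a$, with the following properties.*

1. *$\sum_a w_{b(a)}\omega(R'_a)\le M_1OPT'$ for a constant $M_1$.*
2. *Let $OPT''$ be the optimum when each atom $a$ must be served at or before every node of $R'_a$. Then $\mathbb E[OPT'']\le(1+\varepsilon)OPT'$.*

*Proof.* Put $\Lambda=2^{KH}HK$ and $J=\lceil2K\Lambda/\varepsilon\rceil$. Choose $z$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$. For an atom $a$, apply the decomposition with $q=2^J\omega$ on $R_a$ and $q=0$ elsewhere, and set $R'_a=\Gamma(z)$. On $R_a$ we have $\theta^+\ge2^J$, so $R'_a$ precedes all of $R_a$.

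Fix an optimal item policy. Let $Q_a$ be the set of earliest nodes of $\mathcal T_q$ at which it buys an item serving $a$. The atoms served by an item $e\in I_b$ satisfy $\sum w_{b(a)}\le2^{KH}Hw_b\le\Lambda P(e)$. Hence
$$\sum_aw_{b(a)}\omega(Q_a)\le\Lambda\, OPT'.\tag{4}$$
The antichain $Q_a$ precedes the support of $\nu$. By (2) and (3),
$$\omega(R'_a)\le z\mu(\mathrm{root})=z\sum_{g\in Q_a}\mu(g)\le2^J\omega(Q_a).$$
This proves the first claim with $M_1=2^J\Lambda$.

Suppose $h\in R'_a$ is not preceded by $Q_a$. Then $\mu(h)$ is the sum of $\mu(g)$ over the nodes $g\in Q_a$ strictly below $h$, and each of these has $\theta(g)>z$. The expected total $\omega$-weight of such nodes $h$ is thus at most
$$\sum_{g\in Q_a}\mu(g)\,\mathbb E\big[z\,\mathbf 1\{z<\theta(g)\}\big]\le\frac2J\sum_{g\in Q_a}\mu(g)\theta(g)\le\frac2J\,\omega(Q_a).$$
Buying $f_{b(a)}$ at these nodes meets all the new requirements. By (4), the expected extra cost is at most $\varepsilon OPT'$. ∎

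We call the nodes of $R'_a$ the *deadlines* of $a$.

**Lemma 4.** *There is a constant $M$ such that, in polynomial time, we can find sets $\mathcal E_b\subseteq\mathcal T$, the epochs of the blocks, with the following properties.*

1. *Every root-to-leaf path contains at most $M$ nodes of $\mathcal E_b$.*
2. *$\sum_bw_b\omega(\mathcal E_b)\le M\cdot OPT'$.*
3. *Some policy meets all deadlines, buys items of each block $b$ only at nodes of $\mathcal E_b$, and costs at most $(1+\varepsilon)OPT''+\varepsilon OPT'$.*

*Proof.* For a block $b$, apply the decomposition to
$$q_b(h)=\frac{K^2\omega(h)}{w_b}\sum_{a\subseteq U(b):\,h\in R'_a}w_{b(a)}.$$
Put $z_j=(1+\varepsilon)^j$ and $\Gamma_{b,j}=\Gamma(z_j)$ for $j\ge0$. By (2) and (3),
$$\sum_j\omega(\Gamma_{b,j})\le\sum_g\nu(g)\sum_{j:\,z_j<\theta^+(g)}z_j\le\frac2\varepsilon\sum_gq_b(g).$$
An atom lies in at most $H$ of the sets $U(b)$. So $\sum_bw_b\sum_j\omega(\Gamma_{b,j})\le M_2OPT'$, where $M_2=2K^2HM_1/\varepsilon$.

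Let $J'=\lceil KM_2/\varepsilon\rceil$, and let $j_b$ minimize $\omega(\Gamma_{b,j})$ over $0\le j<J'$. Define $\mathcal E_b$ as the union of $\Gamma_{b,0},\dots,\Gamma_{b,j_b}$ and the deadlines of the atoms owned by $b$. The first two claims follow.

For the third, buy $f_b$ at every node of $\Gamma_{b,j_b}$, for all $b$. This costs at most $KM_2OPT'/J'\le\varepsilon OPT'$. Then consider each purchase of a policy of cost $OPT''$, say of $e\in I_b$ at $h$, and use the decomposition for $b$.

If $h\notin\mathcal T_{q_b}$, the purchase meets no deadline, and we drop it. If $\theta(h)>z_{j_b}$, then $f_b$ has already been bought, and we also drop it. Otherwise, let $z$ be the least $z_j\ge\theta(h)$, and replace the purchase as follows.

- Buy $e$ at every $g\succeq h$ in $\Gamma(z)$. By (3), this costs at most $P(e)z\mu(g)$ at $g$.
- At every $g\succeq h$ with $\theta^+(g)\le z$, buy $f_{b(a)}$ for each atom $a\subseteq U(b)$ with deadline $g$. This costs at most $w_bq_b(g)/K\le P(e)z\nu(g)$.

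No strict ancestor of $h$ lies in $\Gamma(z)$. So each $g\succeq h$ in $\mathcal T_{q_b}$ is either of the second kind or preceded by exactly one node of the first kind, and never both. Every deadline met by the old purchase is therefore still met. By (2), the replacement costs at most $P(e)z\mu(h)\le(1+\varepsilon)P(e)\omega(h)$. All new purchases occur at epochs of the corresponding blocks. ∎

### 2.3 The Linear Relaxation

Let $\mathrm{path}(b)$ consist of $b$ and its ancestors. For a set $A$ of blocks, an *$A$-history at $h$* specifies the subset of $I_b$ bought at $g$, for every $b\in A$ and every $g\in\mathcal E_b$ with $g\preceq h$. There are at most $2^{KM|A|}$ such histories.

We use a Sherali–Adams relaxation [21] of a constant level $\ell\ge H$, fixed in Sect. 3. For each node $h$ and each $A$ with $|A|\le\ell$, its variables form a probability distribution $x_{A,h}$ on the $A$-histories at $h$.
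$$
\begin{aligned}
\min\quad&\sum_b\sum_{h\in\mathcal E_b}\omega(h)\,\mathbb E_{x_{\{b\},h}}[\text{power bought by $b$ at $h$}]&&\text{(LP)}\\
\text{s.t.}\quad&x_{A,h}\text{ has marginal }x_{A',g},&&A'\subseteq A,\ g\preceq h,\\
&\Pr\nolimits_{x_{\mathrm{path}(b(a)),h}}[\text{an item serving $a$ has been bought}]=1,&&\text{atoms }a,\ h\in R'_a.
\end{aligned}
$$
This linear program has polynomial size. The policy in Lemma 4 gives a feasible solution, so the optimal value satisfies
$$LP\le(1+\varepsilon)OPT''+\varepsilon OPT'.\tag{5}$$

## 3 Algorithm for the MSPC Problem

Fix an optimal solution $x$ of (LP). For a single set $A$, the marginal constraints let us sample a history with law $x_{A,h}$ step by step down the scenario tree. The difficulty is to make the samples for different sets agree.

Let $|A\cup C|\le\ell$, and number the nodes from the root to $h$ by $t=1,2,\dots$. Under $x_{A\cup C,h}$, let $Y^t$ and $X^t$ be the purchases of $A$ and of $C$ at node $t$, and let $Y$ and $X$ be the whole histories. With $\mathrm{Ent}$ denoting Shannon entropy in nats, define
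$$\Delta_h(A,C)=\sum_t\mathrm{Ent}(X^t\mid Y^{\le t},X^{<t})-\mathrm{Ent}(X\mid Y).$$
This measures what is lost by sampling $X$ without seeing the future of $Y$.

**Lemma 5.** *For $0<\gamma\le1$, there is a randomized procedure $\mathrm{Extend}(A,C)$ that reads an $A$-history and writes an $(A\cup C)$-history, one node at a time. It may declare failure, after which it continues to write. Before failure, its output agrees with its input on $A$. If the law of the input at $h$ is pointwise at most $\beta x_{A,h}$, then:*

1. *the law of the output at $h$ is pointwise at most $\beta(1+\gamma)x_{A\cup C,h}$;*
2. *the probability of failure at or before $h$ is at most $(2\beta/\gamma)\sqrt{\Delta_h(A,C)}$.*

*Proof.* The behavior up to $h$ will be a fixed stochastic function of the input history at $h$. By linearity, we may assume that the input has law exactly $x_{A,h}$ and that $\beta=1$. Write $x$ for $x_{A\cup C,h}$ and its marginals.

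The *naive rule* copies $Y^t$ and draws $X^t$ from $x(\cdot\mid Y^{\le t},X^{<t})$. If the conditioning event has probability zero, it takes any value consistent with $Y^t$. Let $\tilde x$ be the resulting law. On the support of $x$,
$$\tilde x(Y,X)=x(Y)\prod_tx(X^t\mid Y^{\le t},X^{<t}),$$
so the relative entropy of $x$ with respect to $\tilde x$ is $\Delta_h(A,C)$.

Call a history $\xi$ *good* if $\tilde x\le(1+\gamma)x$ holds for $\xi$ and all its prefixes. Put $G(\xi)=\tilde x(\xi)$ if $\xi$ is good, and $G(\xi)=0$ otherwise. The *slack* of $\xi$ is $(1+\gamma)x(\xi)-G(\xi)\ge0$.

The procedure follows the naive rule while the resulting history is good. When a step would give a history that is not good, it discards that step and declares failure. At that node and all later nodes, it chooses among the one-step extensions of its previous output with probabilities proportional to their slacks.

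Suppose inductively that a history $\xi^-$ is output with probability at most $(1+\gamma)x(\xi^-)$. Each extension $\xi$ is output without failure with probability $G(\xi)$. The remaining probability at $\xi^-$ is at most $(1+\gamma)x(\xi^-)-\sum_\xi G(\xi)$, which is the total slack of the extensions. Each extension therefore receives at most its own slack in addition to $G(\xi)$. This proves the first claim, and shows that the slack rule is defined whenever it is needed.

Let $F$ be the set of histories at $h$ that are not good. The failure probability is $\tilde x(F)$. Partitioning $F$ by the first violating prefix gives $\tilde x(F)\ge(1+\gamma)x(F)$. By Pinsker's inequality,
$$\frac\gamma2\,\tilde x(F)\le\tilde x(F)-x(F)\le\sqrt{\Delta_h(A,C)}.\qquad∎$$

The next lemma makes $\Delta_h$ small. Its sampling rule does not depend on $h$, so the same rule works for every scenario.

**Lemma 6.** *Let $A_0$ be a set of blocks, and let $C_1,C_2,\dots$ be independent, identically distributed sets of at most $d$ blocks. Let $\bar k\ge2$ satisfy $|A_0|+(\bar k+1)d\le\ell$. Independently choose $k\in\{1,\dots,\bar k\}$ with probability proportional to $1/k$. Then, for every node $h$,*
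$$\mathbb E\,\Delta_h(A_0\cup C_1\cup\dots\cup C_k,\ C_{k+1})\le\frac{KM(|A_0|+d)}{\ln\bar k}.$$

*Proof.* First fix $k$. Let $F(k)$ be the expected entropy of $x_{A_0\cup C_1\cup\dots\cup C_k,h}$. Let $Z$ and $X_i$ be the histories of $A_0$ and $C_i$, and put $V=(Z,X_1,\dots,X_{k+1})$. By the chain rule, and because conditioning reduces entropy,
$$\mathrm{Ent}(V)=\sum_t\mathrm{Ent}(V^t\mid V^{<t})\ge\sum_{i=1}^{k+1}\sum_t\mathrm{Ent}\big(X_i^t\mid V^{<t},Z^t,(X_j^t)_{j\ne i}\big).$$
By symmetry, the $k+1$ inner sums have the same expectation over the choice of the sets. The sum for $i=k+1$ is the first term of $\Delta_h$, so that term has expectation at most $F(k+1)/(k+1)$. The subtracted term has expectation $F(k+1)-F(k)$. Hence
$$\mathbb E[\Delta_h\mid k]\le k\left(\frac{F(k)}k-\frac{F(k+1)}{k+1}\right).$$
When we average with weights proportional to $1/k$, the sum telescopes and is at most $F(1)/\ln\bar k$. Finally, $F(1)\le KM(|A_0|+d)$ by the bound on the number of histories. ∎

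Put $\gamma=\varepsilon/H$ and $\eta=\varepsilon\gamma/(4KHM)$. Define constants
$$d_0=1,\qquad k_j=\big\lceil\exp\big(KM(H+d_{j-1})/\eta^2\big)\big\rceil,\qquad d_j=1+k_jd_{j-1},\qquad \ell=H+2d_H.$$

A random *cluster* of a block $b$ is defined recursively. If $b$ is a leaf, it is $\{b\}$. If $b$ has height $j\ge1$, choose $k\le k_j$ with probability proportional to $1/k$. Then, $k$ times independently, pick a child $b'$ with probability proportional to $w_{b'}$ and draw a fresh cluster of $b'$. The cluster of $b$ is the union of these $k$ clusters and $\{b\}$. It has at most $d_j$ blocks.

**Algorithm 1.**

- **Step 1.** Construct the blocks, deadlines and epochs, and solve (LP).
- **Step 2.** Independently for each block $b$, draw a cluster $C_b$, and set $A_b=\mathrm{path}(b)\cup C_b$.
- **Step 3.** Going down the scenario tree, give each block $b$ an $A_b$-history, called its *view*. A root block samples its view from $x$. A child $b'$ of $b$ applies $\mathrm{Extend}(A_b,C_{b'})$ to the view of $b$, using fresh randomness, and restricts the output to $A_{b'}$. We say that $b'$ fails when this procedure fails.
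- **Step 4.** Each block buys those of its own items that its view prescribes. In addition, at every epoch $h$ of a strict ancestor of $b$, buy $f_b$ if $b$ has failed at or before $h$. Output the resulting policy $\mathcal F$.

By Lemma 5 and induction down the forest, given the clusters, the law of the view of $b$ at $h$ is pointwise at most
$$(1+\gamma)^Hx_{A_b,h}\le\exp(\varepsilon)\,x_{A_b,h}.\tag{6}$$

**Lemma 7.** *With probability one, $\mathcal F$ is feasible.*

*Proof.* Let $h$ be a deadline of an atom $a$, and put $b=b(a)$. By (6), the view of $b$ lies in the support of $x_{A_b,h}$. So, in this view, some $b_0\in\mathrm{path}(b)$ buys an item $e$ serving $a$ at an epoch $g\preceq h$ of $b_0$.

Consider the blocks of $\mathrm{path}(b)$ strictly below $b_0$. If none has failed at or before $g$, then the views of $b$ and $b_0$ agree on this purchase, and $e$ is bought. Otherwise, one of these blocks buys its full item at $g$, and that item serves $a$. Thus every deadline is met, and hence so is every demand. ∎

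**Lemma 8.** *Given the outcome of Step 1, the expected cost of $\mathcal F$ is at most $\exp(\varepsilon)LP+\varepsilon OPT'$.*

*Proof.* By (6), the purchases prescribed by the views cost at most $\exp(\varepsilon)LP$ in expectation.

Fix a node $h$ and a block $b$ of height $j\ge1$. Pick a child $b'$ with probability proportional to its weight. The pair $(A_b,C_{b'})$ then has the distribution in Lemma 6, with $A_0=\mathrm{path}(b)$, $d=d_{j-1}$ and $\bar k=k_j$. So $\mathbb E\,\Delta_h(A_b,C_{b'})\le\eta^2$. Lemma 5 with $\beta=2$, Jensen's inequality and (B1) give
$$\sum_{b'\text{ child of }b}w_{b'}\Pr[b'\text{ fails at or before }h]\le\frac{4\eta}\gamma\,w_b.$$
Sum this over the blocks $b$ in the subtree of a block $b_0$. The full items bought after failures on account of an epoch $h$ of $b_0$ have expected cost at most $(4\eta/\gamma)KHw_{b_0}\omega(h)$. By Lemma 4, the sum over all $b_0$ and $h\in\mathcal E_{b_0}$ is at most $(4\eta/\gamma)KHM\cdot OPT'=\varepsilon OPT'$. ∎

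**Theorem 1.** *For every fixed $\alpha\ge2$ and $\varepsilon>0$, there is a randomized algorithm for the MSPC problem on explicit scenario trees that returns a feasible policy of expected cost at most $(1+\varepsilon)OPT$. Its running time is polynomial in $n$, $m$ and $|\mathcal T|$, with a degree independent of the number of stages. For $\alpha>2$, the degree is also independent of $\varepsilon$.*

*Proof.* Lemma 7 gives feasibility. Lemma 8, inequality (5), and Lemmas 3 and 2 bound the expected cost by $(1+O(\varepsilon))OPT$; now rescale $\varepsilon$. There are at most $n$ blocks, the level $\ell$ is constant, and each step of Extend involves constantly many histories. So the running time is polynomial.

For $\alpha>2$, the blocks of Lemma 2 are independent problems with at most $K$ items each. We can solve each one exactly by backward induction on $\mathcal T$, using the set of items already bought as the state. ∎

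## 4 Algorithm for Exponentially Many Scenarios

Now let $\alpha>2$, and suppose that $\mathcal T$ is available only through a simulator. Given a node, the simulator returns a random child with the correct conditional probability. The algorithm makes its purchases online along the realized path.

We assume that prices are nondecreasing along paths and lie in $[1,\lambda]$ for a known $\lambda\ge2$. We also assume that they are *known one stage ahead*: all children of a node have the same price, and this price is revealed at that node. Any fixed nondecreasing price schedule is an example. In this section, $O(\cdot)$ may also depend on $\varepsilon$.

Lemma 2 does not use $\mathcal T$, so it suffices to treat one block, with item set $I$. Scale the powers so that each item has power at least $1$ and $P(I)\le G:=K^3$.

Round prices up to powers of $1+\varepsilon$. They are then at most $2\lambda$. Where the price rises by more than a factor $1+\varepsilon$, insert a path of dummy nodes with the intermediate prices and no new information. A purchase at a dummy node can be made more cheaply at the preceding real node, so the dummy nodes do not change the optimum.

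Call a node a *decision point* if an atom of the block is first demanded there, or if the price rises immediately after it. Any other purchase can be postponed to the next decision point at the same price, or cancelled if there is none. A path contains at most
$$L=2^K+\lceil\log_{1+\varepsilon}(2\lambda)\rceil$$
decision points. For a decision point $h$, let $h'$ be the random next one. Its price is $r_hc_h$, where $r_h\in\{1,1+\varepsilon\}$ is known at $h$.

Let $c_hv_h(X)$ be the optimal expected remaining cost on reaching $h$ with items $X\subseteq I$. Take $v_{h'}=0$ if $h'$ does not exist. Then $0\le v_h\le G$ and
$$v_h(X)=\min_Y\{P(Y\setminus X)+u_h(Y)\},\qquad u_h=r_h\,\mathbb E[v_{h'}\mid h].\tag{7}$$
Here $Y\supseteq X$ ranges over the item sets that serve all atoms demanded so far.

The recursion has depth $L=O(\log\lambda)$, so we can afford constant branching at each level. To prevent bias from accumulating, we smooth the minimum and then use the Poisson product estimator [22]. Other unbiased estimators for nested expectations appear in [23].

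**Lemma 9.** *For $0<\delta<1$, we can estimate all coordinates of $u_h$ within $\varepsilon/2$, with probability at least $1-\delta$, using an expected $T\lambda^{O(1)}/\delta$ simulator calls and polynomial additional work.*

*Proof.* Write (7) as $v_h=\Phi(u_h)$, suppressing the dependence of $\Phi$ on the atoms demanded so far. Put $\kappa=\varepsilon/(16G)$, and let $\Phi^+$ be the same map with $P$ replaced by $(1+\kappa)P$. Let $\zeta$ be a random vector with a smooth symmetric density, whose coordinates lie in $[-\kappa/2,\kappa/2]$. Set $\Psi(u)=\mathbb E\,\Phi^+(u+\zeta)$.

Concavity gives $\Psi\le\Phi^+$. Every nonempty purchase has power at least $1$, so $\Phi^+(u+\zeta)(X)\ge\Phi(u)(X)+\zeta(X)$, which gives $\Psi\ge\Phi$. By backward induction, replacing $\Phi$ with $\Psi$ in (7) gives values between $v_h$ and $(1+\kappa)v_h$. In particular, it changes $u_h$ by at most $\varepsilon/8$.

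The map $\Psi$ is 1-Lipschitz in the maximum norm, and its derivatives of each fixed order are bounded by constants. Multiply it by a smooth cutoff that equals $1$ on the box $[-1,4G+1]^{2^{|I|}}$, and truncate the Fourier series of the product. For each coordinate, this gives a real trigonometric polynomial $\sum_\xi a_\xi\exp(\mathrm i\,\xi\cdot u)$ with error at most $\tau=\varepsilon/(16\lambda L)$ on the box, and with
$$\sum_\xi|a_\xi|(1+\|\xi\|_2^2)\le A.$$
Here $A\ge1$ is a constant independent of $\tau$. The dimension is constant, so numerical integration finds such a polynomial in time polynomial in $1/\tau$.

Let $\hat v_h$ and $\hat u_h$ be defined by (7) with these polynomials in place of $\Phi$. After multiplication by the price, each level adds an error of at most $2\lambda\tau$. The total additional error is thus at most $2\lambda L\tau=\varepsilon/8$. All arguments stay in the box, and $\|\hat u_h-u_h\|_\infty\le\varepsilon/4$.

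We now construct a real random vector $Z_h$ with mean $\hat v_h$, each of whose coordinates has second moment at most $3A^2$. For each coordinate, choose $\xi$ with probability $|a_\xi|/A$, and output $0$ with the remaining probability. Put $Q=12\cdot2^KA^2$ and $n_\xi=Q(1+\|\xi\|_2^2)$. Draw a Poisson number of independent copies of $h'$, with mean $n_\xi$. Recursively obtain a vector $Z^{(j)}$ for each copy, using $0$ if $h'$ does not exist. Output
$$\operatorname{Re}\Big(A\frac{a_\xi}{|a_\xi|}\Pi\Big),\qquad\text{where }\ \Pi=\prod_j\Big(1+\frac{\mathrm i\,r_h\,\xi\cdot Z^{(j)}}{n_\xi}\Big).$$
Given $\xi$, the Poisson generating function and the induction hypothesis yield
$$\mathbb E\,\Pi=\exp(\mathrm i\,\xi\cdot\hat u_h),\qquad \mathbb E|\Pi|^2=\exp\Big(\frac{r_h^2\,\mathbb E(\xi\cdot Z^{(1)})^2}{n_\xi}\Big)\le\exp(1)<3.$$
This proves both properties of $Z_h$.

Each call makes at most $2^KQ$ recursive calls in expectation. The expected total is $O((2^KQ)^L)=\lambda^{O(1)}$, and sampling $h'$ takes at most $T$ simulator calls. By Chebyshev's inequality, the average of $O(1/\delta)$ independent copies of $r_hZ_{h'}$ is within $\varepsilon/4$ of $\hat u_h$ with probability at least $1-\delta$. ∎

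Put $p_0=1/(2\lambda G)$ and $n_0=\lceil\ln(1/\delta)/p_0\rceil$. Choose $\delta\le\exp(-2)$, with $1/\delta=\lambda^{O(1)}$, so that $4\lambda Gn_0\delta\le\varepsilon/L$.

**Algorithm 2.** At a decision point $h$, with items $X$ already bought:

- **Step 1.** Simulate $n_0$ continuations from $h$. If $X$ serves all demands at $h$ and in these continuations, buy nothing.
- **Step 2.** Otherwise, compute an estimate $\bar u$ of $u_h$ by Lemma 9. Buy $Y\setminus X$, where $Y$ is allowed in (7) and minimizes $(1-\varepsilon)P(Y\setminus X)+\bar u(Y)$.

**Theorem 2.** *Fix $\alpha>2$ and $\varepsilon>0$. Suppose that the scenario tree is given by a simulator, and that prices are nondecreasing, known one stage ahead, and contained in a known interval $[1,\lambda]$. Then there is a randomized online algorithm for the MSPC problem that is always feasible and has expected cost at most $(1+\varepsilon)OPT$. Its expected running time and number of simulator calls are polynomial in $n$, $m$, $T$ and $\lambda$.*

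*Proof.* Run Algorithm 2 on every block. Feasibility is immediate, and the running time follows from Lemma 9. Call a step from $X$ to $Y$ *correct* if
$$(1-2\varepsilon)P(Y\setminus X)+u_h(Y)\le v_h(X).$$

Suppose Step 2 has an accurate estimate, and let $Y^*$ attain the minimum in (7). Then
$$(1-\varepsilon)P(Y\setminus X)+u_h(Y)\le v_h(X)-\varepsilon P(Y^*\setminus X)+\varepsilon.$$
If $Y\ne X$ or $Y^*\ne X$, the corresponding purchase has power at least $1$, and the step is correct. If $Y=Y^*=X$, it is correct trivially.

Let $p$ be the conditional probability that an atom not served by $X$ is demanded at $h$ or later. Then $c_hv_h(X)\ge p$. We claim that the step is incorrect with probability at most $n_0p\delta$.

- If $p\le p_0$, waiting for such a demand and then buying all items costs at most $2\lambda Gp\le1$ in expectation. So buying nothing now is optimal. An incorrect step requires both reaching Step 2 and an inaccurate estimate, which has probability at most $n_0p\delta$.
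- If $p>p_0$, the step is incorrect with probability at most $\exp(-n_0p_0)+\delta\le2\delta\le n_0p\delta$.

In every case, the current payment plus the optimal remaining cost is at most $4\lambda G$. Therefore
$$\mathbb E\big[(1-2\varepsilon)c_hP(Y\setminus X)+c_{h'}v_{h'}(Y)\ \big|\ h,X\big]\le(1+\varepsilon/L)\,c_hv_h(X).$$
Iterating over at most $L$ decision points bounds the expected cost of the block by $\exp(\varepsilon)/(1-2\varepsilon)$ times its optimum. Summing over the blocks, and accounting for the rounding of prices and for Lemma 2, gives $(1+O(\varepsilon))OPT$, where the hidden factor depends only on $\alpha$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Conclusions

For every fixed $\alpha\ge2$, stochastic power cover in the plane has a randomized PTAS on explicit scenario trees with any number of stages. For $\alpha>2$, the same ratio is achievable with exponentially many scenarios, in time polynomial in the horizon and the total inflation, when prices are nondecreasing and known one stage ahead.

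Three questions remain open. For $1\le\alpha<2$, property (B1) fails, and we do not know whether a PTAS exists for an unbounded number of stages. For $\alpha=2$, the level of our relaxation is a tower of exponentials whose height depends on $\varepsilon$, and a practical scheme would need a different rounding. Finally, Theorem 2 does not cover $\alpha=2$ or prices that change without notice.
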